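\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{A Classification of Time-Consistent Convex Risk Measures\\ That Are Stable under Convergence of Filtrations}
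\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all convex, time-consistent risk evaluations in continuous time that are defined for bounded costs and all filtrations of an atomless probability space, do not depend on calendar time, and are continuous under weak convergence of filtrations. Neither law invariance nor differentiability is assumed. These evaluations correspond one-to-one to the convex nondecreasing functions $\ell$ having an expansion $\ell(x)=x+\frac{\gamma}{2}x^2+o(x^2)$ at zero. The transition risk mapping must be the shortfall risk with loss function $\ell$. The risk process is the unique bounded solution of a quadratic backward equation with jumps, which we solve in an arbitrary filtration. For a finite Markov chain with bounded rates, it becomes a risk-averse backward Kolmogorov equation that is linear in the rates. The expectation is the only coherent member of the class, and the entropic measures are the members that ignore the timing of information.
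\end{abstract}

\section{Introduction}

The subject of this paper is the question which time-consistent risk evaluations in continuous time can be computed from approximate models.

Kupper and Schachermayer \cite{KS} proved that a relevant, time-consistent risk measure depending only on the distribution of the final cost is entropic. A continuous-time version is given in \cite{BDMS}, and a related rigidity result in \cite{Cohen}. To obtain a larger class, one must let the risk depend on the way in which information arrives. In discrete time, this is done by composing one-step mappings, as in the Markov risk measures of \cite{Rus}. Beiglb\"ock, Pesenti, and Sylvestre \cite{BPS} recently showed that, under relevance and the Fatou property, the compositions of law invariant one-step mappings are exactly the time-consistent measures depending only on the adapted law. The form of the one-step mappings is not restricted there.

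In continuous time, Dentcheva and Ruszczy\'nski \cite{DR} derived a risk-averse backward Kolmogorov equation for finite Markov chains, along with convergent discrete-time approximations. They assumed that the dual sets of the transition risk mapping are semi-differentiable. Limits of suitably rescaled one-step measures were studied in \cite{Stadje,MPS}, and the theory of recursive utility starts from a smooth certainty equivalent \cite{DE,Ma}. In all these constructions, the behavior of risk in short intervals is a hypothesis. Moreover, the result may react strongly to small changes of the model. In Example \ref{e:semi}, the mean--semideviation equation of \cite{DR} yields risk premiums differing by a factor of almost two for chains with arbitrarily close transition functions.

We take stability with respect to the model as the axiom. We consider rules that assign a convex, time-consistent risk measure for bounded costs to every filtration, without reference to calendar time. We require the risk to converge when the costs converge boundedly in probability and the filtrations converge weakly, in the sense of \cite{Hoover,CMS}. This convergence covers time discretization and the approximation of L\'evy processes by random walks. Our main result, Theorem \ref{t:main}, describes all such rules. Each is given by one convex nondecreasing function with $\ell(x)=x+\frac{\gamma}{2}x^2+o(x^2)$ at zero, and every such function occurs. The risk process of a cost $Z$ is the only bounded semimartingale $Y$ ending at $Z$ for which
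\begin{equation}\label{intro}
Y_t+\frac{\gamma}{2}[Y]^c_t+\sum_{s\le t}\big(\ell(\Delta Y_s)-\Delta Y_s\big)\quad\text{is a martingale.}
\end{equation}
Thus the scalar parameter of \cite{KS} is replaced by a function, while most of the freedom found in \cite{BPS} disappears. Law invariance of the transition risk mapping, its differentiability, and the backward equation are all conclusions. The choice of convergence matters: if two successive announcements are allowed to merge in the limit, only the entropic family remains (Corollary \ref{c:entropic}).

The necessity proof studies random walks whose steps have zero risk. Their limits form a convex cone of L\'evy processes, and stability makes this cone the graph of a linear functional. Announcing a cost at a random time close to a fixed date then identifies the transition risk mapping as the shortfall risk of \cite{FS}. Weber \cite{Weber} characterized shortfall risk by a different requirement, a weak form of time consistency for measures applied to the conditional law of the final cost.

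For sufficiency, we prove existence, uniqueness, and stability for \eqref{intro} with no quasi-left-continuity or martingale representation assumption. Drivers of this type occur in \cite{DE,Ma}, and \eqref{intro} is a one-dimensional relative of Picard's martingales with jumps on manifolds \cite{Picard}. Stability of Lipschitz backward equations under changes of the filtration is studied in \cite{AK,BDM,PPS}. From the theory of quadratic equations we borrow the exponential estimate \cite{Kob,BE}, the convexity argument of \cite{BH}, and continuation from small terminal values \cite{Tev}.

Section \ref{s:prelim} contains the definitions. In section \ref{s:trm}, we obtain the transition risk mapping, and in section \ref{s:short} we determine its form. Section \ref{s:bde} solves the backward equation. Section \ref{s:main} proves its stability and completes the classification. Section \ref{s:markov} treats Markov chains and discrete-time approximations.

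\section{Preliminaries}\label{s:prelim}

\subsection{Convergence of Filtrations}

We fix a complete atomless probability space $(\Omega,\Fc,P)$. Every probability measure on a Polish space is then the law of a random element on $\Omega$. All $\sigma$-algebras contain the null sets, and the words ``trivial'', ``finite'', and ``generated'' are understood up to null sets. Filtrations $\Fb=\{\Fc_t\}_{t\ge0}$ are right-continuous. We write $\Zc_t(\Fb)$ for the bounded $\Fc_t$-measurable random variables, and $\Zc(\Fb)=\bigcup_{T<\infty}\Zc_T(\Fb)$. They represent costs. Processes are c\`adl\`ag, and their paths carry the Skorokhod $J_1$ topology.

\begin{definition}\label{d:conv}
Filtrations $\Fb^k$ \emph{converge weakly} to $\Fb$, written $\Fb^k\to\Fb$, if for every integrable $\Fc_\infty$-measurable $\xi$ the processes $\Eb[\xi|\Fc^k_\cdot]$ converge to $\Eb[\xi|\Fc_\cdot]$ in probability.
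\end{definition}

By Doob's inequality, it suffices to consider a dense set of $\xi$ in $L_1$, and $\Eb[\xi|\Fc^k_\cdot]$ may be replaced by $\Eb[\xi^k|\Fc^k_\cdot]$ whenever $\xi^k\to\xi$ in $L_1$. We say that $\Fb$ is \emph{immersed} in $\Gb$ if $\Fc_t\subset\Gc_t$ and $\Eb[\xi|\Gc_t]=\Eb[\xi|\Fc_t]$ for all $t$ and all $\xi$ as above. The following facts are known; see \cite{CMS}.

\begin{lemma}\label{l:conv}
We have $\Fb^k\to\Fb$ in each of these cases:
\begin{enumerate}
\item $\Fb^k=\Gb$ for all $k$, and $\Fb$ is immersed in $\Gb$;
\item $\Fc^k_t=\Fc_{t^k_i}$ for $t\in[t^k_i,t^k_{i+1})$, where $\{t_i^k\}_i$ are locally finite partitions of $[0,\infty)$ with mesh tending to zero;
\item $\Fb^k$ is generated by a process $S^k$ with independent increments, $S^k_0=0$, $\Fb$ is generated by a L\'evy process $X$, and $S^k\to X$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Case (i) is immediate. Case (ii) holds because the discretizations of a c\`adl\`ag path converge to it. In case (iii), let $\xi=\exp(\mathrm{i}\sum_j\theta_jX_{s_j})$, with a finite sum, and define $\xi^k$ from $S^k$ in the same way. Then $\xi^k\to\xi$ in $L_1$, and
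\[
\Eb[\xi^k|\Fc^k_t]=\exp\Big(\mathrm{i}\sum_j\theta_jS^k_{t\wedge s_j}\Big)\;
\Eb\exp\Big(\mathrm{i}\sum_j\theta_j\big(S^k_{s_j}-S^k_{t\wedge s_j}\big)\Big).
\]
Since $X$ has no fixed discontinuities, the deterministic factor converges uniformly to its continuous counterpart for $X$. The product thus converges along the time changes that realize $S^k\to X$. These do not depend on $\xi$, so linear combinations converge too, and their real parts are dense in $L_1(\Fc_\infty)$.
\end{proof}

\subsection{Risk Rules}

\begin{definition}\label{d:rule}
A \emph{risk rule} $\varrho$ assigns to every filtration $\Fb$ mappings $\varrho^\Fb_t:\Zc(\Fb)\to\Zc_t(\Fb)$, $t\ge0$, that are
\begin{enumerate}
\item \emph{normalized and monotonic}: $\varrho_t^\Fb(0)=0$, and $\varrho_t^\Fb(Z)\le\varrho_t^\Fb(W)$ if $Z\le W$;
\item \emph{translation invariant}: $\varrho_t^\Fb(Z+W)=\varrho_t^\Fb(Z)+W$ for $W\in\Zc_t(\Fb)$;
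\item \emph{convex};
\item \emph{time-consistent}: $\varrho_t^\Fb(Z)=\varrho_t^\Fb(\varrho_r^\Fb(Z))$ for $t\le r$;
\item \emph{stationary}: $\varrho_t^\Fb=\varrho_0^{\Gb}$ for the shifted filtration $\Gb=\{\Fc_{t+s}\}_{s\ge0}$.
\end{enumerate}
The rule is \emph{stable} if $\varrho_0^{\Fb^k}(Z^k)\to\varrho_0^\Fb(Z)$ in probability whenever $\Fb^k\to\Fb$ and, for some $T$, the costs $Z^k\in\Zc_T(\Fb^k)$ are uniformly bounded and converge in probability to $Z\in\Zc_T(\Fb)$.
\end{definition}

By (i) and (ii), $\varrho_t^\Fb$ is nonexpansive in the supremum norm. It also has the \emph{local property}: if $Z=W$ on $A\in\Fc_t$, then $\varrho_t^\Fb(Z)=\varrho_t^\Fb(W)$ on $A$. Indeed, $|Z-W|\le C\1_{A^c}$ for some constant $C$. For a stable rule, Lemma \ref{l:conv}(i) gives
\begin{equation}\label{immersion}
\varrho_0^\Gb=\varrho_0^\Fb\ \text{ on }\Zc(\Fb),\quad\text{if $\Fb$ is immersed in $\Gb$.}
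\end{equation}

\begin{lemma}\label{l:strict}
If $\varrho$ is stable, $\Fc_0$ is trivial, $Z,W\in\Zc(\Fb)$, and $W>0$ almost surely, then $\varrho_0^\Fb(Z+W)>\varrho_0^\Fb(Z)$.
\end{lemma}
\begin{proof}
Otherwise, the convex nondecreasing function $s\mapsto\varrho_0^\Fb(Z+sW)$ is constant on $(-\infty,1]$. Hence $\varrho_0^\Fb(Z)=\varrho_0^\Fb(Z-kW)\le\varrho_0^\Fb(Z-\min(kW,1))$ for all $k\ge1$. By stability, the last expression tends to $\varrho_0^\Fb(Z)-1$, which is impossible.
\end{proof}

\subsection{Loss Functions}

\begin{definition}\label{d:loss}
A \emph{loss function} is a convex nondecreasing function $\ell:\R\to\R$ of the form $\ell(x)=x+x^2q(x)$, with $q$ continuous on $\R$.
\end{definition}

Continuity of $q$ is a restriction only at zero, where it is the expansion stated in the introduction, with $\gamma=2q(0)$. We have $q\ge0$, and $\ell(x)$ has the sign of $x$. For a compactly supported probability measure $m$, the function $a\mapsto\int\ell(x-a)\,m(dx)$ is convex, positive near $-\infty$, and negative near $+\infty$. It therefore has exactly one zero, called the \emph{shortfall risk} of $m$.

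\section{Transition Risk Mappings}\label{s:trm}

In this section and the next, $\varrho$ is a stable risk rule. We first show that it evaluates a single announcement through its conditional distribution.

\begin{theorem}\label{t:trm}
A real function $\varsigma$ on the compactly supported probability measures on $\R$ exists, such that for every filtration that is constant on $[t,r)$ and every $W\in\Zc_r(\Fb)$,
\begin{equation}\label{one-step}
\varrho_t^\Fb(W)=\varsigma\big(\Law(W|\Fc_t)\big).
\end{equation}
For every $R$, the function $\varsigma$ is weakly continuous on the measures supported in $[-R,R]$.
\end{theorem}
\begin{proof}
By stationarity, we may take $t=0$. For $\Gc\subset\Hc$, let $[\Gc,\Hc]$ be the filtration equal to $\Gc$ before $r$ and to $\Hc$ from $r$ on. Denote by $\varrho(W|\Gc)$ the risk of $W$ at time $0$ in $[\Gc,\Fc]$. The risk at any time $s<r$ is $\Gc$-measurable, so it equals the risk at time $0$, by time consistency. Stationarity then shows that $\varrho(W|\Gc)$ does not depend on $r$. The filtration $[\Fc_0,\Fc_r]$ is immersed in both $\Fb$ and $[\Fc_0,\Fc]$, and thus $\varrho_0^\Fb(W)=\varrho(W|\Fc_0)$.

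Let $\Gc_0$ be the trivial $\sigma$-algebra and $\varsigma(W)=\varrho(W|\Gc_0)$. If $W$ is independent of $\Gc$, then $[\Gc_0,\sigma(W)]$ is immersed in both $[\Gc,\Fc]$ and $[\Gc_0,\Fc]$. Consequently,
\begin{equation}\label{indep}
\varrho(W|\Gc)=\varsigma(W)\quad\text{if $W$ is independent of $\Gc$.}
\end{equation}

Suppose $W$ and $W'$ take finitely many values and have the same law. Choose an event $A$ of probability $1/2$ independent of $(W,W')$. The variable $W''=W\1_A+W'\1_{A^c}$ is also independent of $A$. By \eqref{indep} and the local property, the constant $\varsigma(W'')$ equals $\varsigma(W)$ on $A$ and $\varsigma(W')$ on $A^c$. Therefore $\varsigma(W)=\varsigma(W')$. Rounding extends this to all bounded variables, so $\varsigma$ is a function of the law. Its weak continuity follows from stability, applied to the quantile functions of one uniform variable.

It remains to prove \eqref{one-step} for $W$ with finitely many values, since both sides are nonexpansive. Let $\Gc$ be finite and let $A$ be one of its atoms. We can modify $W$ outside $A$ so that it becomes independent of $\Gc$. The local property and \eqref{indep} then give $\varrho(W|\Gc)=\varsigma(\Law(W|A))$ on $A$.

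For a general $\Gc$, let $\Gc'$ be generated by the variables $P(W=w|\Gc)$, and choose finite $\sigma$-algebras $\Gc^k\uparrow\Gc'$. The filtration $[\Gc',\Gc'\vee\sigma(W)]$ is immersed in $[\Gc,\Fc]$. By martingale convergence, it is also a weak limit of $[\Gc^k,\Fc]$. Hence
\[
\varrho(W|\Gc)=\lim_{k\to\infty}\varsigma\big(\Law(W|\Gc^k)\big)=\varsigma\big(\Law(W|\Gc)\big).\qedhere
\]
\end{proof}

Following \cite{DR}, we call $\varsigma$ the \emph{transition risk mapping}. We apply it to random variables as well as to their laws. On random variables it is normalized, monotonic, translation invariant, and convex.

\begin{corollary}\label{c:unique}
Two stable rules with the same transition risk mapping coincide.
\end{corollary}
\begin{proof}
By \eqref{one-step} and time consistency, they agree on the filtrations $\Fb^k$ of Lemma \ref{l:conv}(ii). A cost in $\Zc_T(\Fb)$ belongs to $\Zc_{T+1}(\Fb^k)$ for large $k$. Stability gives agreement on $\Fb$ at time $0$, and stationarity gives it at all times.
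\end{proof}

\section{Risk Contributions in Short Intervals}\label{s:short}

A law $\mu$ is \emph{neutral} if $\varsigma(\mu)=0$. A \emph{neutral walk with bound $R$} is a process $S_t=\sum_{t_i\le t}\xi_i$, where the times $0<t_1<t_2<\cdots\to\infty$ are deterministic and the $\xi_i$ are independent, with neutral laws on $[-R,R]$. Put $t_0=0$. For a stopping time $\tau$ of the filtration $\Fb$ generated by $S$,
\[
S_{\tau\wedge t_i}-S_{\tau\wedge t_{i-1}}=\xi_i\1_{\{\tau\ge t_i\}},\qquad \{\tau\ge t_i\}\in\Fc_{t_{i-1}}.
\]
By \eqref{one-step} and backward induction,
\begin{equation}\label{stop}
\varrho_0^\Fb(S_\tau)=0\quad\text{for every bounded stopping time }\tau.
\end{equation}

For $b\in\R$ and a finite nonnegative measure $K$ on $[-R,R]$, let $X^{b,K}$ denote a L\'evy process with the characteristic exponent
\[
\psi_{b,K}(\theta)=\mathrm{i}\theta b+\int\frac{e^{\mathrm{i}\theta x}-1-\mathrm{i}\theta x}{x^2}\,K(dx),
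\]
where the integrand equals $-\theta^2/2$ at $x=0$. Let $\Nc_R$ be the set of pairs $(b,K)$ for which $X^{b,K}$ is a limit in law of neutral walks with bound $R$. The measures $K$ carry the weak topology.

We use the classical fact that for L\'evy processes, and for walks with identically distributed steps on uniform grids of vanishing mesh, convergence in law at time $1$ to a L\'evy process implies convergence in law of the paths (\cite[Cor.~VII.3.6]{JS}, \cite[Thm.~16.14]{Kal}).

\begin{lemma}\label{l:cone}
The set $\Nc_R$ is a closed convex cone containing $(0,0)$. If $(b,K)$ and $(b',K)$ belong to $\Nc_R$, then $b=b'$.
\end{lemma}
\begin{proof}
The set is closed, because the law of $X^{b,K}$ depends continuously on $(b,K)$. The zero walk and linear changes of time show that it is a cone containing $(0,0)$. To add two of its elements, take independent approximating walks. Rescale time in one of them by factors tending to $1$, chosen so that the two grids are disjoint. The sums are neutral walks with bound $R$. They converge to the sum of the limits, because independent L\'evy processes have no common jumps.

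For the last assertion, put $\beta=b'-b$. Apply the Skorokhod representation theorem to both approximating sequences, and glue the two resulting laws along the law of $X^{b,K}$. We obtain on $\Omega$ one process $X=X^{b,K}$ and neutral walks $S^k$, $\bar S^k$, such that $S^k$ and $\{\bar S^k_t-\beta t\}$ both converge to $X$ almost surely. By Lemma \ref{l:conv}(iii), both sequences of generated filtrations converge to the filtration $\Fb$ of $X$.

For a path $x$, let $\tau_a(x)=\inf\{t:|x_t|\vee|x_{t-}|\ge a\}$. For all but countably many $a>0$, this time and the path stopped at it are continuous functions of $x$ at almost every path of $X$ \cite[VI.2.11, VI.2.12, VI.3.10]{JS}. Fix such an $a$ and put $\tau=\tau_a(X)\wedge1$. Stop $S^k$ at $\tau_a(S^k)\wedge1$, and stop $\bar S^k$ at $\tau_a(\{\bar S^k_t-\beta t\})\wedge 1$. The stopped values are bounded by $a+R+|\beta|$, and they converge almost surely to $X_\tau$ and $X_\tau+\beta\tau$, respectively. Stability and \eqref{stop} yield
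\[
\varrho_0^\Fb(X_\tau)=0=\varrho_0^\Fb(X_\tau+\beta\tau).
\]
Since $\tau>0$ almost surely, Lemma \ref{l:strict} implies $\beta=0$.
\end{proof}

We can now differentiate $\varsigma$ at a Dirac measure. This is the counterpart of the semi-differentiability assumed in \cite{DR}. Here the derivative exists automatically, and it is linear in the direction.

\begin{theorem}\label{t:der}
A loss function $\ell$ exists, such that for every compactly supported probability measure $m$,
\begin{equation}\label{der}
\lim_{p\downarrow0}\frac1p\,\varsigma\big((1-p)\delta_0+pm\big)=\int\ell\,dm.
\end{equation}
\end{theorem}
\begin{proof}
For a law $\mu\ne\delta_0$ on $[-R,R]$, define
\[
s(\mu)=\Big|\int x\,d\mu\Big|+\int x^2\,d\mu,\qquad
b(\mu)=\frac{1}{s(\mu)}\int x\,d\mu,\qquad K(\mu)=\frac{x^2\mu(dx)}{s(\mu)}.
\]
The pairs $(b(\mu),K(\mu))$ lie in the compact set where $|b|+K(\R)=1$. The characteristic function of $\mu$ is $1+s(\mu)\psi_{b(\mu),K(\mu)}$.

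Suppose neutral laws $\mu_k\neq\delta_0$ on $[-R,R]$ tend to $\delta_0$, and $(b(\mu_k),K(\mu_k))\to(b,K)$. The walks with step law $\mu_k$ and time step $s(\mu_k)$ then converge to $X^{b,K}$. Thus every such limit $(b,K)$ belongs to $\Nc_R$. Moreover, $K\ne0$, since $(\pm1,0)\notin\Nc_R$ by Lemma \ref{l:cone}.

Fix $m\ne\delta_0$ and put $r_p=\varsigma((1-p)\delta_0+pm)$. Let $\mu_p$ be the measure $(1-p)\delta_0+pm$ translated by $-r_p$. It is neutral. As $p\downarrow0$, we have $r_p\to0$ and $\mu_p\to\delta_0$.

Consider first $m=\delta_x$, with $0<|x|\le R$. Then $r_p$ lies between $0$ and $x$, so $\mu_p$ is supported in $[-R,R]$, and
\[
s(\mu_p)=|px-r_p|+(1-p)r_p^2+p(x-r_p)^2.
\]
Hence $r_p=O(s(\mu_p))$, and the mass of $K(\mu_p)$ at $-r_p$ tends to zero. Every limit point of $K(\mu_p)$ is therefore a positive multiple of $\delta_x$. It follows that a number $q(x)$ exists with
\begin{equation}\label{qdef}
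\big(-q(x),\delta_x\big)\in\Nc_R .
\end{equation}
By Lemma \ref{l:cone}, it is unique, and it does not depend on $R$, because the sets $\Nc_R$ increase with $R$.

The function $q$ is bounded on $0<|x|\le R$. Otherwise, dividing \eqref{qdef} by $|q(x)|$ and passing to the limit would put $(1,0)$ or $(-1,0)$ in $\Nc_R$. Closedness of $\Nc_R$ and uniqueness now show that $q$ is continuous, and that it extends continuously to zero, with \eqref{qdef} still valid. Nonnegative combinations and limits give $(-\int q\,dK,K)\in\Nc_R$ for every $K$. Using uniqueness once more, we get
\[
\Nc_R=\Big\{(b,K):\ b+\int q\,dK=0\Big\}.
\]

Define $\ell(x)=x+x^2q(x)$, and return to a general $m$, with $R$ sufficiently large. All limit points of $(b(\mu_p),K(\mu_p))$ lie in $\Nc_R$, and so
\[
\int\ell\,d\mu_p=s(\mu_p)\Big(b(\mu_p)+\int q\,dK(\mu_p)\Big)=o\big(s(\mu_p)\big)=o(p+|r_p|).
\]
On the other hand,
\[
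\int\ell\,d\mu_p=(1-p)\ell(-r_p)+p\int\ell(x-r_p)\,m(dx)=-r_p+p\int\ell\,dm+o(p+|r_p|).
\]
Comparison gives $r_p=O(p)$, and then \eqref{der}. The case $m=\delta_0$ is trivial. Finally, $\ell(x)=\lim_{p\downarrow 0}\varsigma(x\1_{A_p})/p$, where $P(A_p)=p$. Thus $\ell$ is a limit of convex nondecreasing functions.
\end{proof}

The derivative determines the whole mapping.

\begin{theorem}\label{t:shortfall}
The transition risk mapping is the shortfall risk for the loss function of Theorem \ref{t:der}:
\begin{equation}\label{shortfall}
\int\ell\big(x-\varsigma(m)\big)\,m(dx)=0.
\end{equation}
\end{theorem}
\begin{proof}
Suppose $\int\ell\,dm<0$. By \eqref{der}, we can fix $p\in(0,1)$ with $\varsigma((1-p)\delta_0+pm)\le0$. Let $\xi$ have the law $m$, and let $N\ge1$ be independent of $\xi$ and geometric with success probability $p$. Let $\Fb^k$ be the filtration which at each time $1+i/k^2$, $i\ge1$, reveals whether $N=i$, and in that case also reveals $\xi$. The martingale of $g(\xi)$ in $\Fb^k$ jumps from $\Eb g(\xi)$ to $g(\xi)$ at the time $1+N/k^2$, which tends to $1$. Thus $\Fb^k$ converges to the filtration that is trivial before time $1$ and then reveals $\xi$.

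Put $Z^k=\xi\1_{\{N\le k\}}\in\Zc_2(\Fb^k)$. After $i\le k$ announcements, the risk of $Z^k$ equals $\xi$ on $\{N\le i\}$, and equals a constant $a_i$ on the atom $\{N>i\}$. By \eqref{one-step},
\[
a_k=0,\qquad a_{i-1}=\varsigma\big((1-p)\delta_{a_i}+pm\big).
\]
Monotonicity and induction give $\varrho_0^{\Fb^k}(Z^k)=a_0\le0$. Since $Z^k\to\xi$, stability yields $\varsigma(m)\le0$. In the same way, $\int\ell\,dm>0$ implies $\varsigma(m)\ge0$.

By translation, $\int\ell(x-a)\,m(dx)<0$ implies $\varsigma(m)\le a$, and the opposite strict inequality implies $\varsigma(m)\ge a$. The integral is continuous in $a$, so it must vanish at $a=\varsigma(m)$.
\end{proof}

\begin{remark}
Convexity of $\varrho$ was used only in Lemma \ref{l:strict} and to show that $\ell$ is convex. If it is replaced by the conclusion of Lemma \ref{l:strict}, then \eqref{der} and \eqref{shortfall} still hold, with a nondecreasing function $\ell(x)=x+x^2q(x)$ and continuous $q$.
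\end{remark}

\section{The Backward Equation}\label{s:bde}

We turn to the construction of a rule from a loss function $\ell$. Write $h(x)=\ell(x)-x=x^2q(x)$. For a semimartingale $Y$, we use the conventions $\Delta Y_0=0$ and $[Y]_0=0$, and we define
\[
\Qc(Y)_t=\int_0^tq(\Delta Y_s)\,d[Y]_s=q(0)[Y]^c_t+\sum_{s\le t}h(\Delta Y_s),\qquad \Lc(Y)=Y+\Qc(Y).
\]
The process $\Qc(Y)$ is nondecreasing, and $\Delta\Lc(Y)=\ell(\Delta Y)$. Since $h$ is convex and $q(0)\ge0$,
\begin{equation}\label{convex}
\eta\Lc(Y)+(1-\eta)\Lc(Y')-\Lc\big(\eta Y+(1-\eta)Y'\big)\ \text{ is nondecreasing for }\eta\in[0,1].
\end{equation}

\begin{definition}
A bounded semimartingale $Y$ is an \emph{$\ell$-martingale} if $\Lc(Y)$ is a local martingale. It \emph{ends at} $Z\in\Zc_T(\Fb)$ if $Y_t=Z$ for $t\ge T$.
\end{definition}

If $(B,C,\nu)$ are the characteristics of $Y$, taken without truncation, this condition has the L\'evy--Khintchine form $B+q(0)C+h*\nu=0$. None of the constants below depends on the filtration or on $T$.

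\subsection{Estimates and Uniqueness}

\begin{lemma}\label{l:exp}
For every $R>0$, numbers $\lambda,c>0$ exist, such that for every semimartingale with $|Y|\le R$ the process
\[
e^{\lambda Y}-\lambda\int e^{\lambda Y_-}\,d\Lc(Y)-c[Y]
\]
is nondecreasing. The same numbers serve for all loss functions whose $q$ is sufficiently close to the given one, uniformly on $[-2R,2R]$.
\end{lemma}
\begin{proof}
Let $e_\lambda(x)=(e^{\lambda x}-1-\lambda x)/(\lambda x^2)$, with $e_\lambda(0)=\lambda/2$. It\^o's formula reads
\begin{equation}\label{ito-exp}
de^{\lambda Y}=\lambda e^{\lambda Y_-}\Big(d\Lc(Y)+(e_\lambda-q)(\Delta Y)\,d[Y]\Big).
\end{equation}
As $\lambda\uparrow\infty$, the continuous functions $e_\lambda$ increase to $+\infty$ for $x\ge0$, and to $1/|x|$ for $x<0$. For $x<0$ we have $q(x)<1/|x|$, because $\ell(x)<0$. The increasing open sets $\{e_\lambda>q\}$ thus cover $\R$, and one of them contains $[-2R,2R]$. On this interval $e_\lambda-q$ has a positive minimum, which proves both assertions.
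\end{proof}

Let $Y$ be an $\ell$-martingale ending at $Z\in\Zc_T(\Fb)$. Then $Y$ is a bounded supermartingale, and $e^{\lambda Y}$ is a bounded submartingale for some $\lambda>0$. Hence $|Y|\le\|Z\|_\infty$. If $\|Z\|_\infty\le R$, localization in Lemma \ref{l:exp} gives
\begin{equation}\label{energy}
\Eb\big[[Y]_T-[Y]_\tau\,\big|\,\Fc_\tau\big]\le e^{\lambda R}/c\quad\text{for all stopping times }\tau\le T.
\end{equation}
Since $|\ell(x)|\le C|x|$ on $[-2R,2R]$, it follows that $\Lc(Y)$ is a square integrable martingale.

\begin{lemma}\label{l:comp}
For all $R,\varepsilon>0$, a constant $C$ exists with the following property. Let $Y,Y'$ be semimartingales on $[0,T]$ bounded by $R$, and let $F$ be adapted, nondecreasing, and integrable, with $F_0=0$. If $F+\Lc(Y)$ and $F-\Lc(Y')$ are local submartingales, then
\[
Y_t-Y'_t\le\varepsilon+C\,\Eb\big[(Y_T-Y'_T)^++F_T\,\big|\,\Fc_t\big],\qquad t\le T.
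\]
\end{lemma}
\begin{proof}
Put $\eta=\min(1,\varepsilon/(2R))$ and $W=Y'+(Y-Y')/\eta$, so that $Y=\eta W+(1-\eta)Y'$. By \eqref{convex}, $\eta\Lc(W)+2F$ is a local submartingale. Apply Lemma \ref{l:exp} to $W$, with the bound $R+2R/\eta$. For suitable $\lambda$ and $C_1$, the process $e^{\lambda W}+C_1F$ is a local submartingale. It is dominated by an integrable variable, so it is a submartingale. Since $W_T\le R+(Y_T-Y_T')^+/\eta$, we obtain
\[
e^{\lambda R}\big(1+\lambda(W_t-R)\big)\le e^{\lambda W_t}\le e^{\lambda R}+C_2\,\Eb\big[(Y_T-Y'_T)^++F_T\,\big|\,\Fc_t\big].
\]
The assertion follows from $Y_t-Y'_t=\eta(W_t-Y'_t)\le2R\eta+\eta(W_t-R)$.
\end{proof}

With $F=0$ and $\varepsilon\downarrow0$, the lemma is a comparison principle. In particular, at most one $\ell$-martingale ends at a given cost.

\subsection{Existence}

We call a loss function \emph{regular} if it is of class $C^2$ and $\inf\ell'>0$.

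\begin{lemma}\label{l:regular}
If $\ell$ is regular, then for every $Z\in\Zc_T(\Fb)$ an $\ell$-martingale ending at $Z$ exists.
\end{lemma}
\begin{proof}
\emph{Step 1: reformulation.} Let $\Vc$ be the Banach space of adapted processes $A$ of finite variation on $[0,T]$, with $A_0=0$ and
\[
\|A\|=\sup_{\tau}\Big\|\Eb\Big[\int_{[\tau,T]}|dA|\,\Big|\,\Fc_\tau\Big]\Big\|_\infty<\infty,
\]
where $\tau\le T$ ranges over stopping times. Define $\Pi(Z,A)_t=\Eb[Z+A_T|\Fc_t]-A_t$. The process $D=\Pi(Z,A)$ satisfies $\|D\|_\infty\le\|Z\|_\infty+\|A\|$. It\^o's formula for $D^2$ on $(\tau,T]$, together with $|\Delta D_\tau|\le2\|D\|_\infty$, gives
\begin{equation}\label{bracket}
\big\|[D]\big\|\le5\|D\|_\infty^2+2\|D\|_\infty\|A\|.
\end{equation}
Thus $\Phi(Z,A)=A-\Qc(\Pi(Z,A))$ maps $\Zc_T(\Fb)\times\Vc$ into $\Vc$. If $\Phi(Z,A)=0$, then $Y=\Pi(Z,A)$, extended constantly after $T$, is an $\ell$-martingale ending at $Z$. Put
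\[
\Qc'(Y)D=2q(0)[Y,D]^c+\sum h'(\Delta Y)\Delta D.
\]
For processes with a common bound, Taylor's formula and the Kunita--Watanabe inequality yield
\begin{align*}
\|\Qc(Y+D)-\Qc(Y)-\Qc'(Y)D\|&\le C\big\|[D]\big\|,\\
\|\Qc'(Y)D-\Qc'(Y')D\|&\le C\big\|[Y-Y']\big\|^{1/2}\big\|[D]\big\|^{1/2}.
\end{align*}
By \eqref{bracket}, $\Phi$ is Fr\'echet differentiable, and its derivative is Lipschitz on bounded sets. The derivative with respect to $A$ is $I-\Theta$, where $\Theta B=\Qc'(Y)\Pi(0,B)$.

\emph{Step 2: the linearized equation.} Fix $R$, and suppose $\Phi(Z,A)=0$ with $\|Z\|_\infty\le R$. In this step, constants depend only on $\ell$ and $R$. We know that $|Y|\le R$, and \eqref{energy} gives $\|[Y]\|+\|A\|\le C$. We claim that
\begin{equation}\label{apriori}
\|B\|\le C\|B-s\Theta B\|,\qquad B\in\Vc,\quad s\in[0,1].
\end{equation}
Let $F=B-s\Theta B$ and $D=\Pi(0,B)$. Then $D_T=0$, and $M=D+s\Qc'(Y)D+F$ is a martingale. Let $a\ge0$ be the essential supremum of $\sup_tD_t$, take $\kappa>\|F\|$, and put $V=a+\kappa-D\ge\kappa$. With $x=\Delta D/V_-<1$ and $n=sh'(\Delta Y)$, It\^o's formula gives
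\[
-d\ln V=\frac{dM-dF}{V_-}+\Big(\frac{d[D]^c}{2V_-^2}-\frac{2sq(0)\,d[Y,D]^c}{V_-}\Big)+\Big(-\ln(1-x)-(1+n)x\Big),
\]
where the last term is summed over the jumps. The first bracket is at least $-2q(0)^2d[Y]^c$. Minimization over $x$ shows that the second is at least $\ln(1+n)-n$. This is at least $-C(\Delta Y)^2$, because $1+n\ge\inf\ell'>0$ and $|n|\le C|\Delta Y|$.

Therefore $-\ln V+\kappa^{-1}\int|dF|+C[Y]$ is a local submartingale. It is dominated by an integrable variable, so it is a submartingale. As $V_T=a+\kappa$, we get
\[
-\ln V_t\le-\ln(a+\kappa)+1+C\big\|[Y]\big\|,\qquad t\le T.
\]
The essential infimum of $\inf_tV_t$ is $\kappa$, and hence $a\le C\kappa$. Letting $\kappa\downarrow\|F\|$, and repeating the argument for $-B$, we obtain $\|D\|_\infty\le C\|F\|$. By \eqref{bracket},
\[
\|B\|\le\|F\|+C\big\|[D]\big\|^{1/2}\le\|F\|+C\big(\|F\|^2+\|F\|\,\|B\|\big)^{1/2},
\]
which implies \eqref{apriori}.

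\emph{Step 3: continuation.} By \eqref{apriori} and the method of continuity \cite[Thm.~5.2]{GT}, the operator $I-\Theta$ is invertible, and its inverse has norm at most $C$. By Step 1, numbers $r_1,r_2>0$ depending only on $\ell$ and $R$ exist, such that for $\|Z'-Z\|_\infty\le r_1$ the mapping
\[
A'\mapsto A'-(I-\Theta)^{-1}\Phi(Z',A')
\]
is a contraction of the ball $\|A'-A\|\le r_2$ into itself. Its fixed point solves $\Phi(Z',A')=0$. Starting from $\Phi(0,0)=0$ and moving along a segment, we reach every cost of norm at most $R$ in finitely many steps.
\end{proof}

To pass to a general $\ell$, take smooth probability densities $\varphi_j$ supported in $(1,1+1/j)$, and set
\[
q_j(x)=\int q(sx)\varphi_j(s)\,ds,\qquad \ell_j(x)=x+x^2q_j(x)=x+\int h(sx)s^{-2}\varphi_j(s)\,ds.
\]
Then $q_j\to q$ locally uniformly, and $\ell_j$ is convex. The slopes of $h$ are at least $-1$, so those of $\ell_j$ are at least $1-\int s^{-1}\varphi_j(s)\,ds>0$. The function $q_j$ is smooth away from zero, and both
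\[
xq_j'(x)=-\int q(sx)(s\varphi_j(s))'\,ds\quad\text{and}\quad x^2q_j''(x)=\int q(sx)(s^2\varphi_j(s))''\,ds
\]
tend to zero as $x\to0$. Thus $\ell_j$ is a regular loss function.

\begin{theorem}\label{t:exist}
For every loss function $\ell$, every filtration $\Fb$, and every $Z\in\Zc_T(\Fb)$, exactly one $\ell$-martingale $Y$ ends at $Z$. If $Y^j$ is the $\ell_j$-martingale ending at $Z$, then $\sup_t|Y^j_t-Y_t|\to0$ in probability. For each $R$, this convergence is uniform in $\Fb$, $T$, and $\|Z\|_\infty\le R$.
\end{theorem}
\begin{proof}
Let $\varepsilon_j=\max_{|x|\le2R}|q_j(x)-q(x)|$. By the last assertion of Lemma \ref{l:exp} and by \eqref{energy}, $\Eb[Y^j]_T\le C$ for large $j$. The processes $\varepsilon_j[Y^j]\pm\Lc(Y^j)$ are submartingales. Apply Lemma \ref{l:comp} to $Y^i$ and $Y^j$, in both orders, with $F=\varepsilon_i[Y^i]+\varepsilon_j[Y^j]$. Doob's inequality shows that $\{Y^j\}$ is Cauchy for uniform convergence in probability, with the stated uniformity. Its limit $Y$ is a c\`adl\`ag supermartingale bounded by $R$ and equal to $Z$ from $T$ on.

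Let $B^j$ and $B$ be the increasing processes in the Doob--Meyer decompositions of $Y^j$ and $Y$. Their potentials are bounded by $2R$, so $B^j_T$ and $B_T$ have second moments at most $8R^2$. It\^o's formula for $(Y^j-Y)^2$ gives
\[
\Eb[Y^j-Y]_T\le2\,\Eb\Big(\sup_t|Y^j_t-Y_t|\,(B^j_T+B_T)\Big)\to0.
\]
Since $h$ is convex and minimal at zero, its one-sided derivatives at $x\ne0$ are at most $h(2x)/|x|$ in absolute value. Hence
\[
|h(x)-h(y)|\le C(|x|+|y|)\,|x-y|,\qquad x,y\in[-2R,2R].
\]
The Kunita--Watanabe inequality now yields $\Qc(Y^j)_t\to\Qc(Y)_t$ in $L_1$. The process $\Lc(Y^j)$ differs from a martingale by at most $\varepsilon_j[Y^j]_T$. Therefore its limit $\Lc(Y)$ is a martingale. Uniqueness was noted after Lemma \ref{l:comp}.
\end{proof}

\section{Stability and Classification}\label{s:main}

For a loss function $\ell$, define $\varrho_t^{\ell,\Fb}(Z)=Y_t$, where $Y$ is the $\ell$-martingale ending at $Z$.

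\begin{theorem}\label{t:stable}
The family $\varrho^\ell$ is a stable risk rule. Moreover, for $\Fb^k$ and $Z^k$ as in Definition \ref{d:rule}, the whole processes $\varrho^{\ell,\Fb^k}_\cdot(Z^k)$ converge to $\varrho^{\ell,\Fb}_\cdot(Z)$ in probability.
\end{theorem}
\begin{proof}
The zero process is an $\ell$-martingale. The class of $\ell$-martingales is preserved by a shift of time, by stopping, and by adding a bounded $\Fc_0$-measurable variable. Uniqueness therefore gives normalization, stationarity, time consistency, and translation invariance. Monotonicity follows from Lemma \ref{l:comp} with $F=0$. So does convexity, because by \eqref{convex} the operator $\Lc$ maps a convex combination of $\ell$-martingales to a local supermartingale.

By the uniform approximation in Theorem \ref{t:exist}, it suffices to prove the convergence for regular $\ell$. In this case $\ell$ is a bijection of $\R$, and $\ell^{-1}(y)=y-y^2\tilde q(y)$, with $\tilde q$ continuous and $\tilde q(0)=q(0)$. Comparing jumps and continuous brackets, we see that $\Lc$ is invertible on the space of semimartingales, with
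\[
\Lc^{-1}(M)=M-\int\tilde q(\Delta M)\,d[M].
\]

Let $R$ bound all the costs, and put $Y=\varrho^{\ell,\Fb}_\cdot(Z)$ and $M=\Lc(Y)$. The martingales $M^k=\Eb[M_T|\Fc^k_\cdot]$ are bounded in $L_2$ and converge to $M$ in probability. For such martingales, $(M^k,\int M^k_-\,dM^k)$ converges in probability to $(M,\int M_-\,dM)$, in the Skorokhod topology of $\R^2$-valued paths \cite[Thm.~2.2]{KP}. Integration by parts gives $(M^k,[M^k])\to(M,[M])$ in the same sense.

The function $\tilde q-\tilde q(0)$ is a uniform limit of continuous functions vanishing near zero. The sum of such a function over the jumps of a path is continuous jointly with the path \cite[Cor.~VI.2.8]{JS}. A uniform error $\varepsilon$ in $\tilde q$ changes $\Lc^{-1}(M^k)$ by at most $\varepsilon[M^k]$. Consequently,
\[
Y^k:=\Lc^{-1}(M^k)\to\Lc^{-1}(M)=Y\quad\text{in probability.}
\]

The process $\Lc(Y^k)$ is an $\Fb^k$-martingale, but $Y^k$ need not be bounded or end at $Z^k$. Let $T'=T+1$ and $\tau_k=\inf\{t:|Y^k_t|>R+1\}$. Since $|Y|\le R$ and $Y$ is constant after $T$, we have $P(\tau_k\le T')\to0$ and $Y^k_{T'}\to Z$ in probability. Define $\hat Y^k$ as $Y^k$ before $\tau_k$, and as $Y^k_{\tau_k-}$ from $\tau_k$ on, with $\hat Y^k=0$ if $\tau_k=0$. Then $|\hat Y^k|\le R+1$, and
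\[
\Lc(\hat Y^k)_t=\1_{\{\tau_k>0\}}M^k_{t\wedge\tau_k}-\Delta M^k_{\tau_k}\1_{\{\tau_k\le t\}}.
\]
Put $F^k_t=|\Delta M^k_{\tau_k}|\1_{\{\tau_k\le t\}}$. Both processes $F^k\pm\Lc(\hat Y^k)$ are submartingales, and by Doob's inequality
\[
\Eb F^k_{T'}\le4\|M_T\|_2\,P(\tau_k\le T')^{1/2}\to0.
\]
Also, $\Eb|\hat Y^k_{T'}-Z^k|\to0$. Apply Lemma \ref{l:comp} on $[0,T']$, in both orders, and use Doob's inequality again. We get
\[
\sup_{t\le T'}\big|\varrho_t^{\ell,\Fb^k}(Z^k)-\hat Y^k_t\big|\to0\quad\text{in probability.}
\]
With probability tending to one, $\hat Y^k=Y^k$ on $[0,T']$. All the risk processes are constant after $T$, so they converge as asserted. Evaluation at time $0$ is continuous in the Skorokhod topology, which gives stability.
\end{proof}

We have now assembled the main result.

\begin{theorem}\label{t:main}
A risk rule is stable if and only if it equals $\varrho^\ell$ for a loss function $\ell$. This function is unique, and it is given by \eqref{der}.
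\end{theorem}
\begin{proof}
Each $\varrho^\ell$ is stable, by Theorem \ref{t:stable}. Consider a filtration that is trivial before time $1$ and then reveals $Z$, and let $\Eb\,\ell(Z-a)=0$. The process equal to $a$ before time $1$ and to $Z$ afterwards is an $\ell$-martingale. Thus the transition risk mapping of $\varrho^\ell$ is the shortfall risk for $\ell$.

If $\varrho$ is stable, Theorem \ref{t:shortfall} shows that it has the same transition risk mapping as some $\varrho^\ell$. Corollary \ref{c:unique} gives $\varrho=\varrho^\ell$.

Finally, the shortfall risk $r_p$ of $(1-p)\delta_0+p\delta_x$ solves $(1-p)\ell(-r_p)+p\ell(x-r_p)=0$. Since $\ell'(0)=1$, this gives $r_p/p\to\ell(x)$. Hence the rule determines $\ell$.
\end{proof}

\begin{corollary}\label{c:coherent}
The conditional expectation is the only positively homogeneous stable risk rule.
\end{corollary}
\begin{proof}
By \eqref{der}, $\ell$ is positively homogeneous. Since $\ell'(0)=1$, we get $\ell(x)=x$.
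\end{proof}

The next corollary locates the family of \cite{KS} within our class.

\begin{corollary}\label{c:entropic}
For a stable risk rule, the following statements are equivalent:
\begin{enumerate}
\item the number $\varrho_0^\Fb(Z)$ is the same for all filtrations with trivial $\Fc_0$ and $Z\in\Zc(\Fb)$;
\item the rule remains stable if Definition \ref{d:conv} only requires $\Eb[\xi|\Fc^k_t]\to\Eb[\xi|\Fc_t]$ in probability for $t=0$ and almost every $t>0$;
\item $\varrho_t^\Fb(Z)=\gamma^{-1}\ln\Eb[e^{\gamma Z}|\Fc_t]$ for some $\gamma\ge0$, where $\gamma=0$ stands for the conditional expectation.
\end{enumerate}
\end{corollary}
\begin{proof}
The formula in (iii) implies (i) and (ii). Conversely, let $\xi$ have the law $m$, and let $A$ be an independent event of probability $p$. Evaluate $\xi\1_A$ when $A$ is revealed at time $1$ and $\xi$ at time $1+1/k$, and also when both are revealed at time $1$. Each of (i) and (ii) gives
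\[
\varsigma\big((1-p)\delta_0+p\delta_{\varsigma(m)}\big)=\varsigma\big((1-p)\delta_0+pm\big).
\]
By \eqref{der}, $\ell(\varsigma(m))=\int\ell\,dm$. Applying this to translates of neutral laws, we see that $\int\ell\,dm=0$ implies $\int(\ell(x+b)-\ell(b))\,m(dx)=0$ for every $b$. Laws with one positive and one negative atom now show that
\[
\ell(x+b)=\ell(b)+\kappa(b)\ell(x),\qquad x,b\in\R,
\]
for some function $\kappa$. Symmetry in $x$ and $b$ gives $\kappa=1+\gamma\ell$ with a constant $\gamma$. Letting $x\to0$, we obtain $\ell'=1+\gamma\ell$. Thus $\ell(x)=x$, or $\ell(x)=(e^{\gamma x}-1)/\gamma$ with $\gamma>0$, by convexity. In the second case, \eqref{ito-exp} with $\lambda=\gamma$ shows that $e^{\gamma Y}$ is a martingale for every $\ell$-martingale $Y$. This is (iii).
\end{proof}

\section{Markov Chains and Discrete-Time Approximations}\label{s:markov}

Let $\{X_t\}$ be a Markov chain on a finite set $\Xc$, with bounded measurable transition rates $G_t(y|x)$, and let $\Fb$ be its filtration. For a bounded measurable cost rate $c$ and a final cost $f$, put $Z=\int_0^Tc_t(X_t)\,dt+f(X_T)$.

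\begin{theorem}\label{t:ode}
Let $\varrho$ be a stable risk rule, with loss function $\ell$. Then
\[
\varrho^\Fb_t(Z)=\int_0^tc_s(X_s)\,ds+v_t(X_t),\qquad t\le T,
\]
where $v$ is the unique absolutely continuous solution of
\begin{equation}\label{ode}
-\frac{dv_t(x)}{dt}=c_t(x)+\sum_{y\ne x}G_t(y|x)\,\ell\big(v_t(y)-v_t(x)\big),\qquad v_T(x)=f(x),\quad x\in\Xc.
\end{equation}
\end{theorem}
\begin{proof}
The right-hand side is locally Lipschitz in $v$. The sum is nonpositive at a state where $v_t$ is maximal, and nonnegative where it is minimal. Thus $\|v_t\|_\infty\le\|f\|_\infty+T\|c\|_\infty$, and a unique solution exists on $[0,T]$. The process $Y_t=\int_0^tc_s(X_s)\,ds+v_t(X_t)$ is bounded and has finite variation, so
\[
\Lc(Y)_t=Y_0+\int_0^t\Big(c_s+\frac{dv_s}{ds}\Big)(X_s)\,ds+\sum_{0<s\le t}\ell\big(v_s(X_s)-v_s(X_{s-})\big).
\]
By \eqref{ode}, the integral is the negative of the compensator of the sum. Hence $Y$ is the $\ell$-martingale ending at $Z$, and Theorem \ref{t:main} applies.
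\end{proof}

The Markov property of the risk measure and its backward equation have thus been derived from the axioms alone. Equation \eqref{ode} is linear in the rates. We compare it with the two equations computed in \cite{DR}.

\begin{example}\label{e:semi}
For the first-order mean--semideviation with coefficient $\kappa\in(0,1]$, the equation of \cite{DR} has, in place of the sum in \eqref{ode}, the expression
\[
\max_{\phi\in[0,\kappa]^\Xc}\ \sum_{y\ne x}G_t(y|x)\big(1+\phi(y)-\phi(x)\big)\big(v_t(y)-v_t(x)\big).
\]
Take $\Xc=\{-1,0,1\}$, with $\pm1$ absorbing, $f(x)=x$, and $c=0$. If both rates out of $0$ equal $1$, then $v_0(0)=\kappa T+O(T^2)$ for small $T$. Now divide $[0,T]$ into $2k$ equal intervals, and let the two rates alternate between $(2,0)$ and $(0,2)$. As $k\to\infty$, the transition functions converge uniformly to the previous one. However, the expression above alternates between $2+2\kappa+O(T)$ and $-2+2\kappa+O(T)$. Thus $v_0(0)=2\kappa T+O(T^2)$, uniformly in $k$.
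\end{example}

\begin{example}
For the Average Value at Risk at a constant level $\alpha\in(0,1)$, the equation of \cite{DR} is \eqref{ode} with $x^+/\alpha$ in place of $\ell(x)$. This is not a loss function, because of its kink. It is the uniform limit, as $\delta\downarrow0$, of the loss functions
\[
\ell_\delta(x)=\frac{\delta}{\alpha}\ln\big(1-\alpha+\alpha e^{x/\delta}\big).
\]
By Gronwall's inequality, on each fixed chain this evaluation is a limit of stable ones.
\end{example}

Stable rules can be computed by backward recursion, with no rescaling of the transition risk mapping and no Markov assumption.

\begin{corollary}
Let $\ell$ be a loss function, $\Fb$ any filtration, and $Z\in\Zc_T(\Fb)$. For partitions $0=t_0<\dots<t_N=T$, define bounded $\Fc_{t_i}$-measurable variables $Y^N_{t_i}$ by
\[
Y^N_T=Z,\qquad \Eb\big[\ell\big(Y^N_{t_{i+1}}-Y^N_{t_i}\big)\,\big|\,\Fc_{t_i}\big]=0,\quad i=N-1,\dots,0.
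\]
As the mesh tends to zero, the right-continuous piecewise constant interpolations of $Y^N$ converge to $\varrho_\cdot^{\ell,\Fb}(Z)$ in probability.
\end{corollary}
\begin{proof}
Extend the partitions beyond $T$ without increasing their mesh. The interpolation is the $\ell$-martingale ending at $Z$ in the sampled filtration. The assertion follows from Lemma \ref{l:conv}(ii) and Theorem \ref{t:stable}.
\end{proof}

\end{document}
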